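# Agnostically Learning Polynomial Threshold Functions from Scheduled Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that polynomial threshold functions of any fixed degree can be agnostically learned in time $\mathrm{poly}(n,1/\epsilon)$ under every product distribution. The learner only watches a random walk that resamples one coordinate at a time, following a fixed schedule that depends on $n$ alone. To our knowledge, no such running time was known for any degree $d\ge 2$, even with unrestricted membership queries. The same algorithm learns intersections and majorities of polynomially many polynomial threshold functions in polynomial time.

# 1 Introduction

## 1.1 Motivation

A *polynomial threshold function* (PTF) of degree $d$ is the sign of a real polynomial of degree at most $d$. In *agnostic* learning the labels are arbitrary, and the learner must predict them within $\epsilon$ of the error of the best PTF. The standard algorithm is polynomial regression [21]. For fixed $d$ it takes time $n^{\mathrm{poly}(1/\epsilon)}$ under the uniform and Gaussian distributions. With independent examples, a running time of $\mathrm{poly}(n,1/\epsilon)$ is ruled out by standard lattice assumptions, already for halfspaces under the Gaussian distribution [9, 27].

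Bshouty, Mossel, O'Donnell and Servedio [4] discovered that dependence between examples can do the work of membership queries. They learned DNF formulas from a random walk, and asked whether broader classes can be learned in this way. Their test case was the class of polynomial-weight thresholds of parities, which Jackson [18] had learned with queries. Roch [26] later learned this class from a walk that updates the coordinates in cyclic order.

All of these algorithms search for a *linear* phase, namely a parity, that is correlated with the target. For a PTF the corresponding object is a phase $e^{\mathrm ip(x)}$, where $p$ has degree $d$ and arbitrary real coefficients. We show that correlation with such a phase can also be exploited in polynomial time, by a learner that makes no choices about its data.

## 1.2 Our results: learning from scheduled walks

We work in the *Nested Sweep* model, defined in Section 3. As in Roch's model, each step resamples one coordinate, and the order of the updates is fixed in advance. Our schedule consists of sweeps $1,2,\dots,j$ of varying lengths. It does not depend on the target, the distribution, the degree or the accuracy.

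In both theorems $\mu$ is any product distribution on $\mathbf R^n$, which the learner need not know. Examples are the uniform distribution on $\{+1,-1\}^n$ and the standard Gaussian. We take $d\ge1$ and $0<\epsilon,\delta\le 1/2$.

**Theorem 1** *Degree-$d$ PTFs can be agnostically learned under $\mu$ in the Nested Sweep model, with excess error $\epsilon$ and confidence $1-\delta$, in time $(n\log(1/\delta)/\epsilon)^{2^{O(d)}}$.*

No assumption is made on the size of the coefficients, the margin, or the number of relevant directions. The hypothesis is a circuit. The method also handles an additional layer.

**Theorem 2** *Let $W\ge1$ and $\sum_k|a_k|\le W$. In the same model, each of the following can be done with confidence $1-\delta$ in time $(nW\log(1/\delta)/\epsilon)^{2^{O(d)}}$.*

*(a) Learn to error $\epsilon$ any function $\mathrm{sgn}(\sum_k a_kf_k)$, where the $f_k$ are degree-$d$ PTFs and $|\sum_k a_kf_k|\ge1$ everywhere.*

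*(b) Given arbitrary labels in $[-1,1]$, come within $\epsilon$ of the mean squared error of every function $\sum_k a_k\sigma_k(p_k(x))$, where the $p_k$ have degree at most $d$ and the $\sigma_k:\mathbf R\to[-1,1]$ are monotone.*

Part (a) includes intersections of $m$ PTFs, with $W\le 2m$. On the hypercube it includes depth-three circuits with a polynomial-weight threshold gate on top, threshold gates of arbitrary weight in the middle, and arbitrary gates of fan-in $d$ at the bottom. Thresholds of parities already arise at $d=1$, since a parity is a combination of halfspaces of total weight $O(n)$.

A learner that can sample $\mu$ and make membership queries can simulate the walk. Both theorems therefore hold with non-adaptive membership queries. The schedule is designed for our algorithm, and we do not prove the theorems for the uniformly random schedule of [4].

## 1.3 Previous Work

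The regression bounds for PTFs on the hypercube are due to [10, 15]. In Gaussian space, Pesenti, Slot and Wiedmer [25] obtain time $n^{\tilde O(d^2/\epsilon^2)}$, which nearly matches a statistical query lower bound [8]. Diakonikolas et al. [6] use queries to remove $\epsilon$ from the exponent of $n$ for concepts that depend on few Gaussian directions. Their running time remains exponential in a power of $1/\epsilon$, and a general quadratic depends on all $n$ directions. Intersections of a bounded number of quadratic PTFs in Gaussian space are studied in [7]. For the uniform walk, Jackson and Wimmer [19] learned thresholds of parities in quasi-polynomial time.

Our main subroutine is a higher-degree, improper analogue of the Goldreich–Levin algorithm [14, 22]. For quadratics over $\mathbf F_2$, such algorithms begin with Tulsiani and Wolf [29], and a polynomial-time one was recently given by Arunachalam, Dutt, Grewal and Gupte [1]. Over $\mathbf F_2$, translating the input preserves the top-degree part of a polynomial. This fails for real polynomials on the hypercube, so we use restrictions in place of translations.

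We borrow several ideas. Lowering the degree by comparing two restrictions is classical; see [2]. Maintaining a small spanning set one coordinate at a time is familiar from automata learning [3], and alternating extension with compression is used for moment tensors in [23, 5]. Lemma 8 is the boosting argument of Trevisan, Tulsiani and Vadhan [28]. The deductions at the end of Section 6 follow [20, 11, 12]. The new ingredient is the compression step of Section 5, which works when the coefficients of a spanning set are unknown phases of lower degree.

# 2 Preliminaries

We put $\mathrm{sgn}(0)=1$, and write $\mathbb D$ for the closed complex unit disc. Arithmetic operations, square roots and comparisons have unit cost, both in algorithms and in circuits. Constants in $O(\cdot)$ are absolute.

## 2.1 Learning models

Let $X=X_1\times\dots\times X_n$ carry the product distribution $\mu=\mu_1\times\dots\times\mu_n$. A *target* assigns a distribution of labels to each point $x$. Every example at $x$ receives a fresh label $\ell$ from this distribution. We write $g(x)=\mathbf E[\ell\mid x]$, and also refer to $g$ as the target. An arbitrary deterministic function is a special case. Our subroutines allow labels in $\mathbb D$.

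For labels in $\{+1,-1\}$, the error of a Boolean hypothesis $h$ is
$$\Pr_{x\sim\mu}[h(x)\ne\ell]=\tfrac12\,(1-\mathbf E[gh]).$$
Its *excess error* is the amount by which this exceeds the infimum over the concept class.

The *walk with schedule* $j_1,j_2,\dots$ starts at $x\sim\mu$. At step $t$ it replaces $x_{j_t}$ by a fresh draw from $\mu_{j_t}$, and reports the new point with its label. Independent uniform $j_t$ give the updating walk of [4], and a cyclic order gives the walk of [26].

## 2.2 Polynomial phases

We write $\langle a,b\rangle=\mathbf E[a\bar b]$ and $\|a\|^2=\langle a,a\rangle$. Let $X_{\le j}=X_1\times\dots\times X_j$. A *suffix after $j$* is a point $y\in X_{j+1}\times\dots\times X_n$. For a function $g$ on $X$, its restriction $g_y$ is the function $x\mapsto g(x,y)$ on $X_{\le j}$.

Each $X_j$ comes with a known partition into at most $q$ *cells*, where $q\ge2$. On the hypercube the cells can be the two points. For distributions on $\mathbf R^n$ we choose them in Section 6. The target need not be constant on cells.

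A *cell polynomial of degree $d$* is a sum of real functions, each depending only on the cells of at most $d$ coordinates. A *phase of degree $d$* is a function $e^{\mathrm ip}$ with $p$ such a polynomial. These phases form a group $\mathcal P_d$ under multiplication. We use the same notation on each $X_{\le j}$.

**Fact 3** *If $d\ge1$, $\varphi\in\mathcal P_d$, and $y,y'$ are suffixes after $j$, then $\varphi_y\overline{\varphi_{y'}}\in\mathcal P_{d-1}$.*

**Proof:** In $p(x,y)-p(x,y')$, the terms that involve no suffix coordinate cancel. Every other term involves at most $d-1$ coordinates of $x$. $\square$

# 3 The Nested Sweep model

We first describe the data our algorithm uses, and then a schedule that produces it.

**Definition 4** *A nested sample for $g$ of depth $0$ and width $M$ consists of $M$ independent examples. For $d\ge1$, a nested sample of depth $d$ and width $M$ consists of the following, independently for each $j\in[n]$: $M$ independent random suffixes $y$ after $j$, and for each of them, $M$ independent nested samples for $g_y$ of depth $d-1$ and width $M$.*

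Three properties are immediate.

- A nested sample contains one of every smaller width.
- For $j=n$ the suffix is empty. Hence a sample of depth $d\ge1$ contains $M$ independent samples of depth $d-1$ for $g$ itself. In particular, every nested sample contains $M$ independent examples.
- If we can evaluate $a,b:X\to\mathbb D$, then replacing each label $\ell$ by $(\ell-a(x))b(x)/2$ gives a nested sample for $(g-a)b/2$.

Let $s_m$ be the word $1\,2\cdots m$, which we call a *sweep*. With products and powers denoting concatenation, define
$$\omega_{0,M}(m)=s_m^M,\qquad \omega_{d,M}(m)=\prod_{j=1}^m\Big(s_m\,\omega_{d-1,M}(j)^M\Big)^M .$$
The *Nested Sweep schedule* is the concatenation of the words $\omega_{d,M}(n)$ over all $d\ge0$ and $M\ge1$. They appear in increasing order of $(2nM^2)^{d+1}$, with ties broken by $d$.

**Proposition 5** *The first $(2nM^2)^{3(d+1)}$ steps of the walk contain a nested sample of depth $d$ and width $M$, at positions known in advance.*

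**Proof:** During $\omega_{d,M}(m)$ the suffix $y$ after $m$ stays fixed. We claim that, conditioned on the past, this word produces a nested sample for $g_y$ of depth $d$ and width $M$. For $d=0$, take the example at the end of each sweep. For $d\ge1$, each displayed sweep $s_m$ draws fresh values for coordinates $j+1,\dots,m$. The following $M$ copies of $\omega_{d-1,M}(j)$ leave those values fixed, and by induction they produce $M$ independent samples for the resulting restriction.

Another induction shows that $\omega_{d,M}(m)$ has length at most $K=(2nM^2)^{d+1}$. The schedule up to and including $\omega_{d,M}(n)$ therefore consists of at most $K^2$ words, each of length at most $K$. $\square$

On the uniform hypercube, this model is strictly weaker than membership queries if one-way functions exist. The argument of [4, Proposition 2] applies, because each point of the walk is uniformly distributed.

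# 4 The Phase Sieve

The following task plays the role that the Bounded Sieve plays for DNF. We ask only for a function correlated with the target, and do not try to recover a phase.

**Definition 6** *An algorithm performs the degree-$d$ Phase Sieve with threshold $\theta$ and cost $T$ if the following holds. Given random access to a nested sample for $g$ of depth $d$ and width $T$, it runs for at most $T$ steps and outputs a circuit $u:X\to\mathbb D$. If $|\langle g,\varphi\rangle|\ge\theta$ for some $\varphi\in\mathcal P_d$, then $\mathrm{Re}\langle g,u\rangle\ge1/T$ with probability at least $2/3$.*

**Theorem 7** *There is a constant $C$ such that, for all $d\ge0$ and $0<\theta\le1/2$, the degree-$d$ Phase Sieve can be performed with threshold $\theta$ and cost at most $(nq/\theta)^{C^{d+1}}$.*

We prove this in Section 5. Both its proof and its applications use the next lemma. A *dictionary* is a finite list of functions into $\mathbb D$ that we can evaluate.

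**Lemma 8** *Let $0<\eta\le1/2$, and suppose the degree-$d$ Phase Sieve can be performed with threshold $\eta/2$ and cost $T\ge2/\eta$. Let $H$ be a nonempty dictionary. There is a procedure $\mathsf{Fit}_d(g,H,\eta)$ that always outputs a function $v:X\to\mathbb D$, and with probability at least $1-\eta$ achieves all of the following:*

*(a) $|\langle g-v,h\psi\rangle|\le\eta$ for all $h\in H$ and $\psi\in\mathcal P_d$;*

*(b) $|\mathrm{Re}\langle g-v,z\rangle|\le\eta$ for $z=\mathrm{Re}\,v$ and for $z=\mathrm{sgn}(\mathrm{Re}\,v)$;*

*(c) either $v=0$ or $\mathrm{Re}\langle g,v\rangle\ge1/(2T^2)$.*

*It uses $(T|H|)^{O(1)}$ steps, evaluations of members of $H$, and independent nested samples of depth $d$ and width $T$. A circuit of size $T^{O(1)}$ computes $v(x)$ from $x$ and the values $h(x)$, $h\in H$.*

**Proof:** Put $\gamma=1/T$ and start with $v=0$. Perform at most $T^2+1$ rounds, each on fresh data.

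In a round, for each $h\in H$, run the sieve $O(\log(T|H|))$ times on the target $(g-v)\bar h/2$. Each output $u$ gives a *candidate* $hu$. Add the four candidates $\pm\mathrm{Re}\,v$ and $\pm\mathrm{sgn}(\mathrm{Re}\,v)$. For every candidate $z$, estimate $\mathrm{Re}\langle g-v,z\rangle$ to within $\gamma/2$ from independent examples. If some estimate is at least $3\gamma/2$, replace $v$ by the pointwise projection of $v+\gamma z$ onto $\mathbb D$. Otherwise stop.

By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the following holds in every round. All estimates are accurate, and for each $h$ that violates (a), at least one run of the sieve succeeds. Assume this event.

A candidate used in an update has $\mathrm{Re}\langle g-v,z\rangle\ge\gamma$ and $\|z\|\le1$. Hence
$$\|g-v-\gamma z\|^2\le\|g-v\|^2-\gamma^2 .$$
Projection onto $\mathbb D$ does not increase the distance to $g$. Since $\|g\|\le1$, there are at most $T^2$ updates.

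In the last round, therefore, every candidate satisfies $\mathrm{Re}\langle g-v,z\rangle<2\gamma\le\eta$. This gives (b). If some $h$ violated (a), a successful run would supply a candidate with $\mathrm{Re}\langle g-v,hu\rangle\ge2\gamma$, so (a) holds too. Finally, if any update was made then $\|g-v\|^2\le\|g\|^2-\gamma^2$. Expanding the left side gives (c). $\square$

# 5 The Phase Sieve via dictionaries of restrictions

We prove Theorem 7 by induction on $d$. A phase of degree $0$ is a constant. In that case we estimate $\mathbf E[g]$ to within $\theta/10$, and output whichever of $\pm1,\pm\mathrm i$ is best aligned with the estimate. If $|\mathbf E[g]|\ge\theta$, this has correlation at least $\theta/2$.

Now let $d\ge1$. By Fact 3, the restrictions of a degree-$d$ phase agree up to phases of lower degree. A function learned under one suffix can thus be reused under another, with the lower-degree sieve supplying the correction. We maintain a dictionary of such functions while adding one coordinate at a time. Each new coordinate multiplies the size of the dictionary by up to $q$. We shrink it again by replacing it with fits of a fixed number of random restrictions.

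Set
$$R=\lceil2000\,n^2/\theta^2\rceil,\qquad \eta=\frac1{8qR}.$$
The algorithm is as follows.

1. Let $H_0=\{1\}$.
2. For $j=1,\dots,n$, perform *stage $j$*:
   - Let $H_j'$ consist of the functions $h(x_1,\dots,x_{j-1})\,\mathbf 1[x_j\in c]$, for $h\in H_{j-1}$ and $c$ a cell of $X_j$.
   - For $t=1,\dots,R$, take an unused random suffix $y_t$ after $j$ from the nested sample. From the samples attached to it, compute
   $$v_t=\mathsf{Fit}_{d-1}\big(g_{y_t},\ H_j'\cup\{v_1,\dots,v_{t-1}\},\ \eta\big).$$
   - Let $H_j=\{v_1,\dots,v_R\}$.
3. Output $\mathsf{Fit}_{d-1}(g,H_n,\eta)$, computed from unused data.

We must show that a stage loses only an additive amount of correlation, and that no norm or coefficient bound grows from stage to stage. The following lemma provides both.

**Lemma 9** *Let $w,V_1,\dots,V_R$ be vectors of norm at most $1$ in a complex Hilbert space $\mathcal H$. For $0\le t\le R$, let $\alpha^{(t)}\in\mathbf C^t$ minimize*
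$$\Big\|w-\sum_{s\le t}\alpha_sV_s\Big\|^2+\sum_{s\le t}|\alpha_s|^2,$$
*and put $w^{(t)}=\sum_{s\le t}\alpha_s^{(t)}V_s$. Then $\|w^{(t)}\|\le1$, $\|w-w^{(t)}\|\le1$ and $\sum_s|\alpha_s^{(t)}|\le\sqrt R$. Moreover,*
$$\sum_{t=1}^R\big|\langle w-w^{(t-1)},V_t\rangle\big|^2\le2. \tag{1}$$

**Proof:** The pair $(w^{(t)},\alpha^{(t)})$ is the orthogonal projection of $(w,0)$ onto the subspace $\{(\sum_s\alpha_sV_s,\alpha)\}$ of $\mathcal H\oplus\mathbf C^t$. Both the projection and the residual have norm at most $1$. Together with Cauchy–Schwarz, this gives the first three bounds.

Let $E_t$ be the minimum value, and let $a=\langle w-w^{(t-1)},V_t\rangle$. Appending the coefficient $a/2$ to $\alpha^{(t-1)}$ shows that
$$E_t\le E_{t-1}-|a|^2+\tfrac14|a|^2\big(\|V_t\|^2+1\big)\le E_{t-1}-\tfrac12|a|^2 .$$
Since $E_0\le1$ and $E_R\ge0$, summing gives (1). $\square$

For the analysis, fix $\varphi\in\mathcal P_d$ with $|\langle g,\varphi\rangle|\ge\theta$. The objects defined from $\varphi$ below are never computed by the algorithm. Define a function on $X_{\le j}$ by
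$$G_j=\mathop{\mathbf E}_y\big[g_y\overline{\varphi_y}\big],$$
where $y$ is a random suffix after $j$. Then $G_0=\langle g,\varphi\rangle$ and $G_n=g\bar\varphi$. Averaging $G_j$ over $x_j$ gives $G_{j-1}$.

Let $H$ be a dictionary on $X_{\le j}$. An *atom* over $H$ is a function $h\psi\overline{\varphi_y}$, where $h\in H$, $\psi\in\mathcal P_{d-1}$, and $y$ is a suffix after $j$. Let $\mathcal A_j(H,B)$ be the set of linear combinations of atoms whose coefficients have absolute values summing to at most $B$.

By Fact 3, an atom can be rewritten with any prescribed suffix by changing $\psi$. It follows that for every $r\in\mathcal A_j(H,B)$, every suffix $y$ after $j$, and every $v$,
$$\big|\langle r,(g_y-v)\overline{\varphi_y}\rangle\big|\le B\sup_{h\in H,\ \psi\in\mathcal P_{d-1}}\big|\langle g_y-v,h\psi\rangle\big|. \tag{2}$$

**Lemma 10** *Condition on the execution before stage $j$. Let $w_{j-1}\in\mathcal A_{j-1}(H_{j-1},\sqrt R)$ have norm at most $1$. Then there is a function $w_j\in\mathcal A_j(H_j,\sqrt R)$ of norm at most $1$, determined by the execution through stage $j$, such that*
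$$\mathbf E\,\big|\langle G_j,w_j\rangle-\langle G_{j-1},w_{j-1}\rangle\big|\le\sqrt{5/R}.$$

**Proof:** Let $w$ be $w_{j-1}$, regarded as a function on $X_{\le j}$ that ignores $x_j$. Then $\|w\|\le1$ and $\langle G_j,w\rangle=\langle G_{j-1},w_{j-1}\rangle$.

We first claim that $w\in\mathcal A_j(H_j',q\sqrt R)$. Fix a suffix $y$ after $j$, and a point $b_c$ in each cell $c$ of $X_j$. For each $c$, a given atom over $H_{j-1}$ can be written as $h(x)\psi_c(x)\overline{\varphi(x,b_c,y)}$ with $\psi_c\in\mathcal P_{d-1}$. Since $\varphi$ depends only on cells, this atom equals
$$\sum_c\big(h(x)\mathbf 1[x_j\in c]\big)\,\psi_c(x)\,\overline{\varphi(x,x_j,y)}.$$
This is a sum of at most $q$ atoms over $H_j'$, which proves the claim.

Now apply Lemma 9 to $w$ and the vectors
$$V_t=v_t\,\overline{\varphi_{y_t}}.$$
Each $V_t$ is an atom over $H_j$ of norm at most $1$. So every $w^{(t)}$ lies in $\mathcal A_j(H_j,\sqrt R)$ and has norm at most $1$. It remains to find one whose correlation with $G_j$ is close to that of $w$.

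Put $r_t=w-w^{(t-1)}$. This function is determined before $y_t$ is drawn, has norm at most $1$, and satisfies
$$r_t\in\mathcal A_j\big(H_j'\cup\{v_1,\dots,v_{t-1}\},\ (q+1)\sqrt R\big).$$
Define
$$a_t=\langle r_t,V_t\rangle,\qquad b_t=\langle r_t,g_{y_t}\overline{\varphi_{y_t}}\rangle .$$
If the $t$th call to $\mathsf{Fit}$ succeeds, then (2) and Lemma 8(a) give
$$|a_t-b_t|\le(q+1)\sqrt R\,\eta\le\frac1{4\sqrt R}.$$
The call fails with probability at most $\eta$, and $|a_t-b_t|\le2$ always. Thus
$$\mathbf E|a_t-b_t|^2\le\frac1{16R}+4\eta\le\frac5{16R}.$$
By (1), $\sum_t|a_t|^2\le2$ in every execution. Therefore
$$\mathbf E\sum_t|b_t|^2\le2\,\mathbf E\sum_t|a_t|^2+2\,\mathbf E\sum_t|a_t-b_t|^2\le5 .$$

Since $y_t$ is independent of $r_t$, the conditional expectation of $b_t$ given the past is $\langle r_t,G_j\rangle$. Jensen's inequality now gives
$$\mathbf E\sum_{t=1}^R|\langle r_t,G_j\rangle|^2\le5 .$$
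Let $t^*$ minimize $|\langle r_t,G_j\rangle|$, and take $w_j=w^{(t^*-1)}$. Then $\mathbf E|\langle G_j,w-w_j\rangle|^2\le5/R$, and the lemma follows. $\square$

**Proof of Theorem 7:** We start with correctness. The constant $w_0=1$ is an atom over $H_0$, and $\langle G_0,w_0\rangle=\langle g,\varphi\rangle$. Applying Lemma 10 at each stage gives $w_n\in\mathcal A_n(H_n,\sqrt R)$ with
$$\mathbf E\,\big|\langle g\bar\varphi,w_n\rangle-\langle g,\varphi\rangle\big|\le n\sqrt{5/R}\le\theta/20 .$$
By Markov's inequality, $|\langle g\bar\varphi,w_n\rangle|\ge\theta/2$ with probability at least $9/10$. In that event some atom $h\psi\bar\varphi$ over $H_n$ satisfies
$$|\langle g,h\psi\rangle|=|\langle g\bar\varphi,h\psi\bar\varphi\rangle|\ge\frac\theta{2\sqrt R}>\eta .$$
If the final call to $\mathsf{Fit}$ also succeeds, then Lemma 8(a) forces its output $v$ to be nonzero. By Lemma 8(c), $\mathrm{Re}\langle g,v\rangle\ge1/(2T^2)$, where $T$ is the cost of the lower-degree sieve. This happens with probability at least $9/10-\eta>2/3$.

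We turn to the cost. Put $N=nq/\theta\ge4$. Every call to the lower-degree sieve has at most $n$ coordinates and threshold $\eta/2$, and
$$\frac{nq}{\eta/2}=16nq^2R\le N^{11}.$$
By induction we may take $T=\lceil N^{11C^d}\rceil$. This is at least each of $n$, $q$, $R$ and $2/\eta$.

There are $nR+1$ calls to $\mathsf{Fit}$, each with a dictionary of size at most $(q+1)R$. The lower-degree sieve sees only relabelled examples, so its output is a stand-alone circuit of size at most $T$. Each new dictionary function uses earlier ones only through their values at the *same* input, or at a prefix of it. All dictionary functions are therefore computed by one shared circuit, to which each call adds $T^{O(1)}$ gates. In particular, relabelling an example takes $T^{O(1)}$ steps.

The running time, the required width and the reciprocal of the correlation are thus all $T^{O(1)}$, with an absolute constant in the exponent. For $C$ large enough, this is at most $N^{C^{d+1}}$. $\square$

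# 6 Learning PTFs via the Phase Sieve

Two standard steps connect PTFs to phases. The first handles large weights, in the spirit of [13].

**Lemma 11** *If $p$ is a cell polynomial of degree $d\ge1$, then $\mathrm{sgn}(p)=\sum_k\beta_k\varphi_k$ with $\varphi_k\in\mathcal P_d$ and $\sum_k|\beta_k|\le(nq)^{O(d)}$.*

**Proof:** Consider the indicators that prescribe the cells of at most $d$ coordinates. There are $D\le(nq+1)^d$ of them, and $\mathrm{sgn}(p)$ is a halfspace in these indicators. Every halfspace over $\{0,1\}^D$ has a representation with integer weights and threshold of magnitude $2^{O(D\log D)}$ [24]. So we may assume that $p$ is integer-valued and $|p|<K$, for an integer $K=2^{O(D\log D)}$.

Regard $\mathrm{sgn}$ on $\{-K,\dots,K-1\}$ as a function on $\mathbf Z/2K\mathbf Z$, with Fourier expansion
$$\mathrm{sgn}(m)=\sum_{-K<k\le K}\beta_ke^{\pi\mathrm ikm/K}.$$
We have $\beta_0=0$. For $k\ne0$, summing a geometric series gives
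$$|\beta_k|\le\frac1{K|\sin(\pi k/2K)|}\le\frac1{|k|}.$$
Hence $\sum_k|\beta_k|\le2(1+\ln K)$. Now substitute $m=p(x)$. $\square$

The second step chooses the cells. Its proof is in Appendix A.

**Lemma 12** *Let $\mu$ be a product distribution on $\mathbf R^n$ and let $0<\xi\le1/2$. From $O(\xi^{-1}\log(n/\xi))$ independent examples we can construct partitions with $q=O(\xi^{-1}\log(n/\xi))$ such that, with probability at least $9/10$, the following holds. For every degree-$d$ PTF $f$ there is a cell polynomial $p$ of degree $d$ with $\Pr[f\ne\mathrm{sgn}(p)]\le nd\xi$.*

We can now approximate any target, as far as PTFs can tell.

**Theorem 13** *Let $\mu$ be a product distribution on $\mathbf R^n$, and let the labels lie in $[-1,1]$. For some $M=(n/\epsilon)^{2^{O(d)}}$, there is an algorithm that takes time $M$ and uses $M$ independent nested samples of depth $d$ and width $M$. With probability at least $2/3$, it outputs a circuit $v:\mathbf R^n\to[-1,1]$ such that*
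$$|\mathbf E[(g-v)f]|\le\epsilon \tag{3}$$
*for every degree-$d$ PTF $f$, and also for $f=v$ and $f=\mathrm{sgn}(v)$.*

**Proof:** Choose cells by Lemma 12 with $\xi=\epsilon/(8nd)$. Let $L=(nq)^{O(d)}$ be the bound of Lemma 11, with $L\ge2$. Run $\mathsf{Fit}_d(g,\{1\},\epsilon/(2L))$ using Theorem 7, and let $v$ be the real part of its output. The resources are as claimed, and both steps succeed with probability at least $1-1/10-1/8$.

Lemma 8(b) gives (3) for $v$ and $\mathrm{sgn}(v)$. For a PTF $f$, take $p$ from Lemma 12. Lemmas 8(a) and 11 give $|\mathbf E[(g-v)\,\mathrm{sgn}(p)]|\le\epsilon/2$. Replacing $\mathrm{sgn}(p)$ by $f$ changes the expectation by at most $4nd\xi=\epsilon/2$. $\square$

**Proof of Theorems 1 and 2:** Let $v$ satisfy (3), and put $h=\mathrm{sgn}(v)$.

For Theorem 1, every degree-$d$ PTF $f$ satisfies
$$\mathbf E[gh]\ge\mathbf E|v|-\epsilon\ge\mathbf E[vf]-\epsilon\ge\mathbf E[gf]-2\epsilon .$$
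So $h$ has excess error at most $\epsilon$.

For Theorem 2(a), put $F=\sum_ka_kf_k$, so that $g=\mathrm{sgn}(F)$. Since $|v|\le1$ and $|F|\ge1$, we have pointwise
$$(g-v)F=|g-v|\,|F|\ge\mathbf 1[h\ne g].$$
By (3), the error of $h$ is at most $W\epsilon$.

For Theorem 2(b), put $F=\sum_ka_k\sigma_k(p_k)$. We have
$$\sigma_k(p_k(x))=\tfrac12\int_{-1}^1\mathrm{sgn}\big(\sigma_k(p_k(x))-s\big)\,ds .$$
By monotonicity, each integrand is a degree-$d$ PTF or the negative of one. Thus $|\mathbf E[(g-v)F]|\le W\epsilon$, and
$$\mathbf E(\ell-F)^2-\mathbf E(\ell-v)^2=2\,\mathbf E[(g-v)(v-F)]+\mathbf E(v-F)^2\ge-2(W+1)\epsilon .$$

In each case, rescale $\epsilon$ so that the loss is at most half the desired amount. Repeat $O(\log(1/\delta))$ times, and select the best hypothesis on fresh independent examples. All the data used are contained in one nested sample of depth $d+1$ and width $(nW\log(1/\delta)/\epsilon)^{2^{O(d)}}$, with $W=1$ for Theorem 1. Proposition 5 extracts this sample from the walk within the stated time. $\square$

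# 7 Discussion

## 7.1 Other concept classes

On the hypercube, the proof of Theorem 1 uses only that each concept is a combination of degree-$d$ phases with polynomially bounded coefficient sum. Products of phases are phases, so this also holds for any Boolean function of a fixed number of PTFs. It holds as well for any Boolean function of an integer polynomial modulo $m\le\mathrm{poly}(n)$, where Parseval's identity bounds the sum by $\sqrt m$. For fixed $d$, these classes are therefore agnostically learnable in time $\mathrm{poly}(n,1/\epsilon)$.

## 7.2 Growing degree

The bounds are uniform in $d$. When $W$ and $1/\epsilon$ are polynomial in $n$, they give quasi-polynomial time for $d=O(\log\log n)$. For every $\kappa>0$ there is a $c>0$ for which they give time $2^{O(n^\kappa)}$ when $d\le c\log n$. Up to the constant $c$, this is the range of bottom fan-in in which Håstad and Goldmann [16] proved lower bounds for depth-three majority circuits.

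## 7.3 Questions for further work

Does Theorem 1 hold for $d\ge2$ under the uniformly random schedule of [4]? Our algorithm needs a long suffix to stay fixed while a lower-degree learner runs on the prefix, and the uniform walk almost never allows this. It would also be interesting to know how far the exponent $2^{O(d)}$ can be reduced, and whether the hypothesis can be taken to be a PTF of bounded degree.

# A Proof of Lemma 12

Draw $O(\xi^{-1}\log(n/\xi))$ examples. In coordinate $j$, take as cells the observed values, as singletons, and the open intervals and rays that they delimit. By the $\epsilon$-net theorem for intervals [17] and a union bound, with probability at least $9/10$ the observed values hit every interval of $\mu_j$-measure greater than $\xi$, for every $j$. Assume this. Then every open cell has measure at most $\xi$.

Let $f=\mathrm{sgn}(P)$, where $P$ has degree at most $d$. Draw $x\sim\mu$, and obtain $x'$ by resampling each coordinate independently within its cell. Pass from $x$ to $x'$ one coordinate at a time.

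When coordinate $j$ changes, the other coordinates are independent of $(x_j,x_j')$. Condition on them. Then $P$ is a univariate polynomial that either vanishes identically or has at most $d$ roots. In the first case $f$ does not change. In the second it can change only if $x_j$ lies in an open cell containing a root, which has probability at most $d\xi$. Hence $\Pr[f(x)\ne f(x')]\le nd\xi$.

Now choose a representative of each cell of each coordinate, independently from the conditional distribution on that cell. Cells of measure zero get arbitrary representatives. Let $\rho(x)$ replace each coordinate of $x$ by the representative of its cell. The pair $(x,\rho(x))$ is distributed as $(x,x')$. So some fixed choice of representatives has $\Pr_x[f(x)\ne f(\rho(x))]\le nd\xi$. For that choice, $p(x)=P(\rho(x))$ is the required cell polynomial of degree $d$. $\square$
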